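\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{{\bm n}}
\newcommand{\ii}{{\bm i}}
\newcommand{\uu}{{\bm 1}}
\newcommand{\om}{\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\GLT}{\sim_{\rm GLT}}
\DeclareMathOperator{\hg}{ht}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lcm}{lcm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Reduced GLT on measurable domains,\\ for almost every placement of the grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of reduced generalized locally Toeplitz (GLT) sequences moves a bounded domain into the unit cube by a translation and a dilation, and requires the domain to be Peano-Jordan measurable. We show that, for almost every translation and dilation, the requirement can be dropped: the domain may be any bounded Lebesgue measurable set of positive measure, and any measurable function may be sampled on the grid. The reason is a theorem on Riemann sums. For a compactly supported function that is bounded and measurable on $\R^d$, or square integrable on $\R$, the sums over the grids $a+(b/n)\Z^d$ converge to the integral, along all the integers $n$, for almost every $(a,b)$. On the line this fails when either $a$ or $b$ is fixed, and it fails in $L^p$ for $p<2$. As an application we find, again for almost every placement, the spectral symbol of the Shortley-Weller scheme on an arbitrary bounded open set with bounded measurable real coefficients.
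\end{abstract}

A finite difference method turns a linear partial differential equation into a sequence of linear systems, whose matrices $A_n$ have growing size $d_n$. The behaviour of iterative solvers on these systems depends on how the eigenvalues are distributed. One says that a measurable function $\kappa$, on a set $D$ of finite positive measure, is a \emph{spectral symbol} of the sequence, and writes $\{A_n\}_n\sim_\lambda\kappa$, if
\[
\frac1{d_n}\sum_{i=1}^{d_n}F(\lambda_i(A_n))\longrightarrow\frac1{|D|}\int_DF(\kappa)\qquad\text{for all }F\in C_c(\mathbb C).
\]
On the unit cube such symbols are computed by the theory of GLT sequences \cite{Tilli,S03,book}. Other domains are the subject of the \emph{reduced} GLT theory, proposed by Serra-Capizzano \cite{S03,S06} and developed by Barbarino \cite{B}. There a bounded domain is first brought inside $[0,1]^d$ by a change of variables $l(y)=a+by$, which we call a \emph{placement}. Then one deletes the rows and columns of the grid points that fall outside the domain.

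In \cite{B} the domain is Peano-Jordan measurable, that is, its boundary is negligible, and the sampled coefficients are continuous almost everywhere. The recent extension to unbounded domains \cite{AS} keeps both hypotheses. Every measurable function is the symbol of some diagonal sequence \cite{Bdiag}, but that sequence samples continuous approximations and not the function itself. Some hypothesis is needed once the placement is fixed, since an open set of small measure can contain the points of all the grids. The placement, however, is ours to choose. \emph{Is any regularity needed for a typical placement?}

Already for the size of the matrices, this asks whether
\begin{equation}\label{main}
\Big(\frac bn\Big)^d\sum_{k\in\Z^d}f\Big(a+\frac{bk}n\Big)\longrightarrow\int_{\R^d}f\qquad(n\to\infty)
\end{equation}
for almost every $(a,b)$, when $f$ is a characteristic function. For $d=1$ and fixed $b$ this is a classical problem, surveyed in \cite{RW}. Jessen \cite{J} proved convergence for almost every $a$ when $n$ runs along a divisibility chain, and Bourgain \cite{Bo} proved it for logarithmic means when $f\in L^2$. Along all the integers it is false, for integrable functions by \cite{MZ,U} and for bounded ones by a theorem of Rudin \cite{Ru}. With more randomness there are positive results. If the nodes are drawn independently, one in each subinterval, then $L^2$ is the exact condition \cite{Pr}. If $d\ge2$ and the lattice is also deformed by a random element of $SL_d(\R)$, the variances are $O(n^{-d})$ \cite{A}, hence summable. Under translations and dilations alone the second moment gives, in every dimension, only a bounded total for each dyadic range of $n$. We have not found this case in the literature.

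We prove that \eqref{main} holds for almost every $(a,b)$ if $f$ is compactly supported, measurable and bounded. For $d=1$ it is enough that $f\in L^2$, and the exponent cannot be lowered. In particular, \emph{the equispaced Riemann sums of a function in $L^2_{\rm loc}(\R)$ converge to its Lebesgue integral on almost every interval}. It follows that almost every placement of a bounded measurable set of positive measure carries a reduced GLT algebra. The exceptional placements depend on the set and on the coefficients.

The main step shows that the grids on which a bounded function has a wrong mean have, with few exceptions, their steps in a small set. Its proof uses the Cauchy-Schwarz argument of Gowers \cite{Go} for four-point patterns, and then passes from quadratic to linear structure of a dual function, in the spirit of the degree lowering of Peluse and Prendiville \cite{PP}. These tools apply because the large sieve lets us move to much coarser grids with only a logarithmic loss.

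The plan is the following. Section \ref{review} collects known material. In Section \ref{grids} we put a measure on the set of all grids and treat functions with few frequencies. Section \ref{biased} contains the main step. In Section \ref{riemann} we prove \eqref{main} and discuss its sharpness. Section \ref{reduced} derives the reduced GLT theory, Section \ref{SW} applies it to finite differences, and Section \ref{future} lists what remains open.

\section{Generalized Locally Toeplitz Sequences}\label{review}

\subsection{Notation}

Bold letters are multi-indices, and operations on them act componentwise. We let $N(\nn)=n_1\cdots n_d$, where $\nn=\nn(n)$ and $\min\nn\to\infty$. The Lebesgue measure of $E$ is $|E|$ and its characteristic function is $\chi_E$. We set $e(x)=e^{2\pi\mathrm ix}$ and $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. The notation $X\lesssim Y$ means $X\le CY$, with $C$ depending only on $d$ and on some fixed smooth cutoffs. A \emph{cell} is a closed unit cube with integer vertices.

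\subsection{Multilevel GLT}

The relation $\{A_\nn\}_n\sim_\sigma\kappa$ is defined like $\sim_\lambda$, with the singular values and $|\kappa|$. A sequence is \emph{zero-distributed} if it is $\sim_\sigma0$. This happens when its rank, or its squared Frobenius norm $\|\cdot\|_F^2$, is $o(N(\nn))$. The sequences $\{B_{\nn,j}\}_n$ converge \emph{a.c.s.} to $\{A_\nn\}_n$ if there are $\ve_j\to0$ such that, for each $j$ and all large $n$, the matrix $A_\nn-B_{\nn,j}$ is the sum of one of norm at most $\ve_j$ and one of rank at most $\ve_jN(\nn)$.

A GLT sequence $\{A_\nn\}_n\GLT\kappa$ has size $N(\nn)$ and a measurable symbol $\kappa$ on $[0,1]^d\times[-\pi,\pi]^d$, unique up to null sets. We use only the following properties, taken from \cite{book} and, for the second half of the first, from \cite{BS}.
\begin{description}
\item[G1.] If $\{A_\nn\}_n\GLT\kappa$, then $\{A_\nn\}_n\sim_\sigma\kappa$. If also $A_\nn=X_\nn+Y_\nn$ with $X_\nn$ Hermitian and $\|Y_\nn\|_F^2=o(N(\nn))$, then $\{A_\nn\}_n\sim_\lambda\kappa$.
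\item[G2.] The Toeplitz sequence $\{T_\nn(f)\}_n$ of $f\in L^1$ has symbol $f(\theta)$. For continuous $u$, the sequence $\{\operatorname{diag}_{\uu\le\ii\le\nn}u(\ii/\nn)\}_n$ has symbol $u(x)$. Zero-distributed sequences have symbol $0$.
\item[G3.] Symbols are compatible with linear combinations, products and adjoints.
\item[G4.] If $\{B_{\nn,j}\}_n\GLT\kappa_j$ converge a.c.s. to $\{A_\nn\}_n$ and $\kappa_j\to\kappa$ in measure, then $\{A_\nn\}_n\GLT\kappa$.
\end{description}

\subsection{Classical Estimates}

In Sections \ref{grids} and \ref{biased}, every function that we sample is Borel, square integrable and zero for $|x|>10$. For such $f$, the Sobolev inequality on each cell and Plancherel's theorem give
\begin{equation}\label{cells}
\sum_{U\text{ cell}}\ \sup_U|\hat f|^2\lesssim\|f\|_2^2 .
\end{equation}
The large sieve \cite{MV} states that, if $c_k$ vanishes outside $M$ consecutive integers, then
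\begin{equation}\label{sieve}
\sum_{q\le Q}\ \sum_{\substack{1\le j\le q\\ \gcd(j,q)=1}}\Big|\sum_kc_ke(jk/q)\Big|^2\le(M+Q^2)\sum_k|c_k|^2 .
\end{equation}
For $H\ge2$ there are $\gtrsim H/\log H$ primes in $[H,2H]$ (Chebyshev), and $\sum1/q\lesssim\log H$ over the integers $q$ with no prime factor above $H$ (Mertens). We also use that $q$ has $O_\ve(q^\ve)$ divisors.

\section{The Space of Grids}\label{grids}

A \emph{grid} $\ell=(t,a)$ is the set $a+t^{-1}\Z^d$, with $t>0$ and $a\in\R^d/t^{-1}\Z^d$. Let $\E_a$ be the mean over this torus, and give the set of grids the measure $dm=dt\,\E_a$. A set of real numbers written under an integral in $dm$ restricts $t$. The Riemann sum of $f$ and its error are
\[
Sf(t,a)=t^{-d}\sum_{k\in\Z^d}f(a+k/t),\qquad S_0f(t,a)=Sf(t,a)-\int f=\sum_{k\ne0}\hat f(tk)e(tk\cdot a),
\]
where the last series converges in $L^2$ for each $t$. Since $\sum_{x\le k\le2x}1/k\le2$, for $\Phi\ge0$ and $N>0$ we have
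\begin{equation}\label{dil}
\int_N^{2N}\sum_{k\ge1}\Phi(kt)\,dt\le2\int_N^\infty\Phi .
\end{equation}

Fix a cell $U_0$, let $\PP$ be the uniform probability for $(\beta,a)\in[1,2]\times U_0$, and put $\ell_n=(n\beta,a)$. These are the grids in \eqref{main}, with $b=1/\beta$.

\begin{lemma}\label{sampling}
Every measurable set $B$ of grids satisfies $\sum_{n\ge1}\PP(\ell_n\in B)\lesssim m(B)$.
\end{lemma}
\begin{proof}
For $t\ge1$, the cell $U_0$ is covered by at most $(2t)^d$ periods. Hence $\PP(\ell_n\in B)\le2^d\int_1^2\E_a\chi_B(n\beta,a)\,d\beta$, and \eqref{dil} applies.
\end{proof}

\subsection{Pairs of Frequencies}

For cells $I,I'\subset[0,\infty)$, $t_0\ge2$ and $Y\ge1$, define
\[
P_Y(I,I')=\sum_{\substack{k,k'\ge1\text{ coprime}\\ \max(k,k')\ge Y}}\big|\{t\ge t_0:\ kt\in I,\ k't\in I'\}\big| .
\]

\begin{lemma}\label{pair}
$P_Y(I,I')\lesssim1/Y+1/t_0$.
\end{lemma}
\begin{proof}
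Let $I=[y,y+1]$ and $I'=[y',y'+1]$ with $y\le y'$. A nonzero term has $y'\ge1$ and $k\le k'\le2y'/t_0$, and $k/k'$ lies in $[y/(y'+1),(y+1)/y']$, an interval of length at most $2/y'$. Reduced fractions with $K\le k'<2K$ are $1/(4K^2)$ apart. So at most $1+8K^2/y'$ of them occur, and each contributes at most $1/K$. Now sum over $K=Y,2Y,4Y,\dots$ up to $2y'/t_0$.
\end{proof}

The next bound is a weak version, for real frequencies, of the estimates for sums of greatest common divisors that go back to G\'al \cite{Gal}. Any exponent below $3/2$ would serve.

\begin{lemma}\label{gcd}
If $I,I'$ range over a family of at most $J$ cells and $t_0\ge J^3$, then $\sum_{I,I'}P_1(I,I')\lesssim J^{1.46}$.
\end{lemma}
\begin{proof}
We may take $J$ large. Put $Y_0=J^{0.45}$ and $Y_1=J^{0.55}$. The terms with $\max(k,k')\ge Y_1$ give $O(J^2/Y_1)=O(J^{1.45})$ by Lemma \ref{pair}. A fixed pair $(k,k')$ contributes at most $J/\max(k,k')$ in total. So the other terms with $\min(k,k')<Y_0$ give $O(JY_0\log J)$.

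Join $I$ to $I'$ if some term with $k,k'\in[Y_0,Y_1)$ is nonzero, and call such a pair $(k,k')$ a label of the edge. If $E$ ordered pairs are joined, the remaining terms give $O(E/Y_0)$ by Lemma \ref{pair}. The adjacency matrix is symmetric and has an eigenvalue at least $E/J$, so there are at least $(E/J)^4$ closed walks of length four.

Along an edge, $k'/k$ equals the ratio of the left endpoints times $1+O(1/t_0)$. The labels of a closed walk thus satisfy $\prod k_i'/\prod k_i=1+O(J^{-3})$. The denominator is less than $Y_1^4=J^{2.2}$, so $\prod k_i'=\prod k_i$. By the divisor bound this has $O(J^{2.3})$ solutions. A cell and a label leave $O(Y_1/Y_0)$ choices for the next cell. Therefore $(E/J)^4\lesssim J\cdot J^{2.3}\cdot J^{0.3}$, which gives $E/Y_0\lesssim J^{1.45}$.
\end{proof}

\subsection{Mean Square Estimates}

The \emph{height} $\hg(k)$ of $k\in\Z^d\setminus\{0\}$ is the maximum of $|k_i|/\gcd(k_i,k_j)$ over the nonzero coordinates $k_i,k_j$. For $d=1$ it is always $1$. Let $\mathcal D_W$ be the set of primitive vectors of height less than $W$, taken up to sign. It has $O(W^{2d})$ elements, each of length $O(W^d)$.

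Let $f_\omega(s)$ be the integral of $f$ over the hyperplane $x\cdot\omega/|\omega|=s$. Then $\hat f_\omega(\xi)=\hat f(\xi\omega/|\omega|)$, $\|f_\omega\|_2\lesssim\|f\|_2$ and $\|f_\omega\|_\infty\lesssim\|f\|_\infty$. Grouping the frequencies by direction, we get the decomposition
\begin{equation}\label{radon}
S_0f(t,a)=S_{\ge W}f(t,a)+\sum_{\omega\in\mathcal D_W}S_0f_\omega\big(t|\omega|,\ a\cdot\omega/|\omega|\big),
\end{equation}
orthogonal in $a$, where $S_{\ge W}$ collects the terms with $\hg(k)\ge W$. For fixed $t$, the map $a\mapsto a\cdot\omega/|\omega|$ preserves the means over the two tori.

Applying Lemma \ref{pair} to the pairs of sides of a cell $U$, we find a set $\mathcal E_U\subset\R$ with $|\mathcal E_U|\lesssim1/W+1/t_0$ such that
\begin{equation}\label{EU}
t\ge t_0,\ tk\in U,\ \hg(k)\ge W\ \Longrightarrow\ qt\in\mathcal E_U\text{ for a divisor $q$ of a nonzero coordinate of }k .
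\end{equation}
Note also that for $t\ge2$ at most one $k$ has $tk\in U$.

\begin{lemma}\label{mean}
Let $N\ge2$ and $W\ge1$.
\begin{enumerate}
\item[(a)] $\int_{[N,2N]}|S_{\ge W}f|^2dm\lesssim(1/W+1/N)\|f\|_2^2$.
\item[(b)] If $d=1$, then $\int_{[N,2N]}|S_0f|^2dm\le2\|f\|_2^2$. This holds for all $N>0$.
\item[(c)] If $d=1$, $\|f\|_2\lesssim1$ and $\|\hat f\|_\infty\lesssim\gamma\le1$, then $\int_N^{2N}(\E_a|S_0f|^2)^2dt\lesssim\gamma^{2/3}+1/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t_0=N$. By \eqref{EU} and \eqref{dil}, a cell $U$ contributes at most $2|\mathcal E_U|\sup_U|\hat f|^2$ to (a), and we sum by \eqref{cells}. Let now $d=1$ and $\Phi(\xi)=|\hat f(\xi)|^2+|\hat f(-\xi)|^2$, so that $\E_a|S_0f|^2=\sum_{k\ge1}\Phi(kt)$. Then (b) follows from \eqref{dil}. For (c), expand the square and apply \eqref{dil} to the sum over the greatest common divisor of the two indices. The integral is at most
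\[
2\sum_{k,k'\text{ coprime}}\int_N^\infty\Phi(kt)\Phi(k't)\,dt\lesssim Y^2\gamma^2+1/Y+1/N,
\]
where the pairs with $\max(k,k')\ge Y$ are bounded by \eqref{cells} and Lemma \ref{pair}. Choose $Y=\gamma^{-2/3}$.
\end{proof}

\subsection{Functions with Few Frequencies}

The previous lemma deals with one dyadic range of $t$. When there are few frequencies, we can control all the large ranges together.

\begin{lemma}\label{few}
Let $\ve=1/(1000d)$ and $J\ge2$. Suppose that $G:\R^d\to\mathbb C$ is measurable, vanishes outside a union of at most $J/d$ cells, and satisfies $|G|\le J^{-1/2+\ve}$. Put $\Sigma(t,a)=\sum_{k\ne0}G(tk)e(tk\cdot a)$. Then
\[
\PP\Big(\sup_{n\ge J^3}|\Sigma(\ell_n)|>2J^{-\ve}\Big)\lesssim J^{-\ve}.
\]
\end{lemma}
\begin{proof}
Set $t_0=J^3$. Let $\Lambda\subset[0,\infty)$ be a union of at most $J$ cells containing the absolute values of the coordinates of all points where $G\ne0$. Call an integer \emph{smooth} if it has no prime factor above $J^3$, and a vector smooth if its nonzero coordinates are. Let $\Sigma^*$ be the part of $\Sigma$ with smooth $k$.

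\textit{Step 1.} Let $\mathcal E$ be the set of $t\ge t_0$ such that $kt,k't\in\Lambda$ for some coprime $k,k'$ with $\max(k,k')\ge J^3$. By Lemma \ref{pair}, $|\mathcal E|\lesssim1/J$. By \eqref{dil}, except with probability $O(1/J)$, no multiple of $\beta$ lies in $\mathcal E$. Fix such a $\beta$ and an $n\ge J^3$.

Let $\mathcal M=\{v\in n\Z^d\setminus\{0\}:G(\beta v)\ne0\}$, which we may suppose nonempty. Let $n^*$ be the greatest common divisor of all the coordinates of all its elements, a multiple of $n$. If $q,q'>0$ are the absolute values of two such coordinates, then $q/\gcd(q,q')<J^3$, because $\gcd(q,q')\beta\notin\mathcal E$. Hence $q/n^*=\lcm_{q'}\big(q/\gcd(q,q')\big)$ is smooth. This proves $\Sigma(\ell_n)=\Sigma^*(\ell_{n^*})$. By Lemma \ref{sampling} it remains to show that
\[
m\{t\ge t_0,\ |\Sigma^*|>2J^{-\ve}\}\lesssim J^{-\ve}.
\]

\textit{Step 2.} Put $W=J^{6\ve}$ and write $\Sigma^*=\Sigma_1+\Sigma_2$, where $\Sigma_1$ has the terms of height at least $W$. The divisor $q$ in \eqref{EU} is now smooth, so Mertens' estimate gives
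\[
\int_{[t_0,\infty)}|\Sigma_1|^2dm\lesssim J\cdot J^{-1+2\ve}\cdot\frac{\log J}W=J^{-4\ve}\log J .
\]
Let $T(t)$ be the number of smooth $j\ge1$ with $jt\in\Lambda$. Factoring out greatest common divisors and using Lemma \ref{gcd}, we get $\int_{t_0}^\infty T^2\lesssim J^{1.46}\log J$. A vector is determined, up to sign, by its direction and its largest absolute coordinate. So $\Sigma_2$ has $O(W^{2d}T(t))$ nonzero terms. From $\E_a|\Sigma_2|^3\le\sup_a|\Sigma_2|\cdot\E_a|\Sigma_2|^2$ we obtain
\[
\int_{[t_0,\infty)}|\Sigma_2|^3dm\lesssim W^{4d}J^{-3/2+3\ve}J^{1.46}\log J\le J^{-0.013}\log J .
\]
Markov's inequality at level $J^{-\ve}$, applied to both parts, ends the proof.
\end{proof}

\section{Biased Grids}\label{biased}

In this section $d=1$, $x_k=a+k/t$ and $L\ge2$. We write $\|\Phi\|_{q,L}$ for the norm of $\Phi$ in $L^q(m)$ over $t\in[L/2,2L]$. For $t\ge1/2$ a grid has $O(t)$ points in $[-10,10]$, so $|Sf|\lesssim\|f\|_\infty$ and $(S|f|)^2\lesssim S|f|^2$. We often use $\E_aSf=\int f$. Together with \eqref{dil} and the substitution $s=1/t$, it gives
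\begin{equation}\label{two}
\int_{[L/4,4L]}t^{-2}\sum_{k\ne k'}|f(x_k)f'(x_{k'})|\,dm=\int|f'(x)|\int_{1/(4L)}^{4/L}\sum_{j\ne0}|f(x+js)|\,\frac{ds}s\,dx\lesssim L\|f\|_1\|f'\|_1 .
\end{equation}

\subsection{Coarser Grids}

Let $H\ge2$, and let $\mathcal P$ be the set of primes in $[H,2H]$. A grid $\ell=(t,a)$ is the disjoint union of its $p$ \emph{subgrids of index $p$}, namely $(t/p,a+r/t)$ for $r$ modulo $p$, and $Sf(\ell)$ is the mean of $Sf$ over them. We write $\E'$ for the mean over a random subgrid $\ell'$, where first $p\in\mathcal P$ and then $r$ are chosen uniformly. Parseval's identity modulo $p$ and \eqref{sieve} give, for $t\ge1$,
\begin{equation}\label{LS}
\sum_{p\in\mathcal P}\frac1p\sum_r\big|Sf(t/p,a+r/t)-Sf(\ell)\big|^2=\sum_{p\in\mathcal P}\sum_{j=1}^{p-1}\Big|\frac1t\sum_kf(x_k)e(jk/p)\Big|^2\lesssim\Big(1+\frac{H^2}t\Big)S|f|^2(\ell).
\end{equation}
The next lemma says that the subgrids of the biased grids cannot accumulate on a small set.

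\begin{lemma}\label{coarse}
Let $N=HL$ and $0<\delta\le1$. Let $g$ be bounded with $\|g\|_2\le2$, and let $B$ be a measurable set of grids with $t\in[N,2N]$ and $|S_0g|>\delta$. Then every measurable $\Phi\ge0$ satisfies
\[
\int_B\E'\Phi(\ell')\,dm(\ell)\lesssim\delta^{-2}\log N\,\Big(1+\frac{\|g\|_\infty}H\Big)\|\Phi\|_{2,L}.
\]
\end{lemma}
\begin{proof}
The left side equals $\int\Phi(t,a)\,(\#\mathcal P)^{-1}\sum_pp\,\chi_B(pt,a)\,dm$. This is $\lesssim\log N\int\Phi K\,dm$, where $K(t,a)=\sum_p\chi_B(pt,a)$ vanishes unless $t\in[L/2,2L]$. So it suffices to bound $\int K^2dm$.

Lemma \ref{mean}(b) gives $m(B)\lesssim\delta^{-2}$, and the diagonal terms of $K^2$ contribute $\sum_pm(B)/p\lesssim\delta^{-2}$. For the others we pass to finer grids. Let $V_p(\ell)$ be the fraction of the subgrids of index $p$ of $\ell$ that belong to $B$, and let $V=\sum_pV_p$. For $p\ne q$, write $a=a_0+r/(pqt)$ with $r$ uniform modulo $pq$. Then $(pt,a)$ and $(qt,a)$ are subgrids of $(pqt,a_0)$, determined by $r$ modulo $q$ and modulo $p$ respectively. They are independent by the Chinese remainder theorem. Hence
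\[
\sum_{p\ne q}\int\chi_B(pt,a)\chi_B(qt,a)\,dm=\sum_{p\ne q}\frac1{pq}\int V_pV_q\,dm\le H^{-2}\int V^2dm .
\]
The function $V$ is supported in $t\in[HN,4HN]$, where $t\ge H^2$, and $\int V\,dm=\sum_pp\,m(B)\lesssim\delta^{-2}H^2$. If $|S_0g(\ell)|\le\delta/2$, then \eqref{LS} gives $V(\ell)\lesssim\delta^{-2}S|g|^2(\ell)$. Otherwise $V(\ell)\le2H\le4H|S_0g(\ell)|/\delta$. In both cases
\[
V\lesssim\delta^{-2}(1+E),\qquad E=\big|S_0|g|^2\big|+H|S_0g| .
\]
By Lemma \ref{mean}(b), the $L^2$ norm of $E$ on the support of $V$ is $O(\|g\|_\infty+H)$. Thus $X=\|V\|_{L^2(m)}$ satisfies $X^2\lesssim\delta^{-4}H^2+\delta^{-2}(\|g\|_\infty+H)X$. Hence $X\lesssim\delta^{-2}(H+\|g\|_\infty)$, as required.
\end{proof}

\begin{corollary}\label{transfer}
Suppose in addition that $|g|\le1$, $\int g=0$, $L\le\sqrt N$, $\delta\le1/\log N$ and $m(B)\le1$. Then every bounded $f$ satisfies
\[
\int_B|Sf|\,dm\lesssim\delta^{-5}\big(\|Sf\cdot Sg\|_{2,L}+\|f\|_\infty/L\big).
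\]
\end{corollary}
\begin{proof}
For $\ell\in B$ we have $\delta^2\le|Sg(\ell)|^2\lesssim|Sg(\ell')|+|Sg(\ell')-Sg(\ell)|^2$. Since $H^2\ge N$, the last term has mean $O(\log N/L)$ by \eqref{LS}. Multiplying by $|Sf(\ell')|$ and averaging,
\[
\delta^2|Sf(\ell)|\lesssim\E'|Sf\cdot Sg|(\ell')+\|f\|_\infty\log N/L .
\]
Integrate over $B$ and apply Lemma \ref{coarse}.
\end{proof}

A second consequence is needed only for unbounded functions.

\begin{corollary}\label{tall}
Let $f\ge0$, $\|f\|_2\le1$ and $0<\alpha,\tau<1/2$. Then
\[
\sum_{N=2,4,8,\dots}m\big\{t\in[N,2N],\ S(f\chi_{\{f>N^\alpha\}})>\tau\big\}<\infty .
\]
\end{corollary}
\begin{proof}
If $0\le u\le\theta t$, then $(Su)^2\le\theta Su+t^{-2}\sum_{k\ne k'}u(x_k)u(x_{k'})$. So \eqref{two} gives
\begin{equation}\label{plus}
\|(Su-\theta)_+\|_{2,L}\lesssim L^{1/2}\|u\|_1\qquad\text{whenever }0\le u\le\theta L/2 .
\end{equation}
Let $N$ be large, and split $f$ according to its values. The grids that meet $\{f>\tau N/8\}$ have measure $O(N^2|\{f>\tau N/8\}|)$, which is summable since $f\in L^2$. The part $u$ of $f$ with values in $(N^{3/5},\tau N/8]$ has $\|u\|_1\le N^{-3/5}$. By \eqref{plus} with $L=N$ and $\theta=\tau/4$, we have $Su\le\tau/2$ outside a set of measure $O(\tau^{-2}N^{-1/5})$.

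There remain $O(\log N)$ parts $u$, each with its nonzero values in some $(\lambda,2\lambda]$, where $N^\alpha\le\lambda\le N^{3/5}$. Put $\delta=(\log N)^{-2}$, $L=4\lambda/\delta$ and $B=\{t\in[N,2N],\ Su>2\delta\}$. Since $\|u\|_1\le1/\lambda\le\delta$, Lemma \ref{coarse} applies with $g=u$. By convexity and \eqref{plus},
\[
\delta\,m(B)\le\int_B\E'(Su-\delta)_+\,dm\lesssim\delta^{-3}\Big(1+\frac{\lambda L}N\Big)\frac{L^{1/2}}\lambda\lesssim\delta^{-5}\big(N^{-\alpha/2}+N^{-1/10}\big).
\]
These measures are summable, and outside the sets $B$ the remaining parts add up to $O(1/\log N)$.
\end{proof}

\subsection{Four-Point Sums}

For real bounded $f$, let $A_f(h,\xi)=\int f(x+h)f(x)e(-\xi x)\,dx$. This function is continuous, $|A_f|\le\|f\|_2^2$, and $|A_f|$ is even in $\xi$. Plancherel's theorem gives
\begin{equation}\label{amb}
\iint|A_f|^2=\|f\|_2^4,\qquad\int|A_f(h,\xi)|^2d\xi\le\|f\|_\infty^2\|f\|_2^2,\qquad\int|A_f(h,\xi)|^2dh\le\|\hat f\|_\infty^2\|f\|_2^2 .
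\end{equation}
Fix a smooth $\psi$ with $\chi_{[1/2,2]}\le\psi\le\chi_{[1/4,4]}$, and put $\psi_1(y)=y\psi(1/y)$. For $k\in\Z^3$ define
\[
Q_k(f_0,f_1,f_2,f_3)=\iint\frac{\psi(t/L)}{t^3}f_0(x)\prod_{i=1}^3f_i(x+k_i/t)\,dx\,dt=\frac1L\iint\psi_1(Ls)f_0(x)\prod_{i=1}^3f_i(x+k_is)\,dx\,ds .
\]
It vanishes unless all $|k_i|\le80L$.

\begin{lemma}\label{CS}
If $k_1,k_2,k_3$ are distinct and the $f_i$ are real and bounded, then
\[
|Q_k|^2\lesssim\frac{\|f_0\|_2^2}{L^2}\iint\big|A_{f_1}(k_1h,(k_2-k_3)\xi)\,A_{f_2}(k_2h,(k_3-k_1)\xi)\,A_{f_3}(k_3h,(k_1-k_2)\xi)\big|\,dh\,d\xi .
\]
\end{lemma}
\begin{proof}
As $\hat\psi_1\in L^1$, it suffices to treat a character $e(ys)$ in place of $\psi_1(Ls)$. By Cauchy-Schwarz in $x$, the square of the double integral is then at most
\[
\|f_0\|_2^2\int\Big|\iint\prod_{i=1}^3F_i(x+k_is)\,dx\,ds\Big|\,dh,\qquad F_i(x)=f_i(x+k_ih)f_i(x).
\]
By Fourier inversion, the inner integral is $\int\hat F_1((k_2-k_3)\xi)\hat F_2((k_3-k_1)\xi)\hat F_3((k_1-k_2)\xi)\,d\xi$. Finally $\hat F_i=A_{f_i}(k_ih,\cdot)$.
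\end{proof}

We use this inequality twice. The first use bounds the right side of Corollary \ref{transfer}.

\begin{lemma}\label{form}
Let $g$ be real with $|g|\le1$ and $\int g=0$. For real bounded $f,f'$ put $\Gamma(f,f')=\sum_kQ_k(f',f,g,g)$, the sum being over the triples of distinct nonzero integers. The form $\Gamma$ is symmetric, and
\begin{equation}\label{Gamma}
|\Gamma(f,f')|\lesssim L\|f\|_1\|f'\|_1,\qquad|\Gamma(f,f')|\lesssim L^2\|f'\|_2\Big(\int\sup_\xi|A_f(h,\xi)|\,dh\Big)^{1/2}.
\end{equation}
If $\lambda\ge1$, $|f|\le\lambda$, $\|f\|_2\le1$ and $|\int f|\lesssim L^{-1/2}$, then $\|Sf\cdot Sg\|_{2,L}^2\le\Gamma(f,f)+O(\lambda/L)$.
\end{lemma}
\begin{proof}
We have $\Gamma(f,f')=\int\psi(t/L)\,t^{-4}\sum f'(x_{j_0})f(x_{j_1})g(x_{j_2})g(x_{j_3})\,dm$, with four distinct indices. This shows the symmetry, and \eqref{two} gives the first bound. For the second, apply Lemma \ref{CS} to each of the $O(L^3)$ terms. Bound $A_f$ by its supremum in $\xi$, and the two factors $A_g$ by Cauchy-Schwarz in $\xi$ and \eqref{amb}.

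By inclusion-exclusion, $(Sf)^2(Sg)^2$ differs from the normalized sum over distinct indices by a fixed linear combination of
\[
t^{-1}S(f^2)(Sg)^2,\qquad t^{-1}S(g^2)(Sf)^2,\qquad t^{-1}S(fg)\,Sf\,Sg
\]
and of sums with at most two free indices. The latter are $O(t^{-2}S(f^2))$, with integral $O(1/L)$ over $t\in[L/4,4L]$. On this range Lemma \ref{mean}(b) shows that $Sf$ and $Sg$ have $L^2$ norm $O(1)$, and that $S_0(f^2)$ has $L^2$ norm $O(\lambda)$. Since $S(f^2)\le1+S_0(f^2)$, $|Sg|\lesssim1$ and $|S(fg)|\lesssim\lambda$, each displayed term has integral $O(\lambda/L)$.
\end{proof}

The second use shows that a function with a small Fourier transform keeps this property on most grids. Put $Z_F(t,a,\theta)=t^{-1}\sum_kF(x_k)e(-k\theta)$. Its modulus depends only on the grid and on $\theta$.

\begin{lemma}\label{local}
Let $F$ be real with $\|F\|_2\le1$ and $|F|\le\lambda$, where $\lambda\ge1$. If $\rho=\lambda L^{-1/2}+L\|\hat F\|_\infty^2\le1$, then
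\[
\int_{L/2}^{2L}\E_a\int_0^1|Z_F(t,a,\theta)|^4\,d\theta\,dt\lesssim\rho^{1/4}.
\]
\end{lemma}
\begin{proof}
Insert the weight $\psi(t/L)$ and expand. The left side is at most $\sum_{|u|,|v|\le80L}q_{uv}$, where $q_{uv}=Q_{(u,v,u+v)}(F,F,F,F)$. We have $q_{00}\lesssim\lambda^2/L^2\le\rho^2$. For the other pairs, Cauchy-Schwarz with two factors on each side gives $|q_{uv}|\lesssim1/(L\max(|u|,|v|))$.

Let $\epsilon=\rho^{1/2}$, so that $\epsilon L\ge1$. There are $O(\epsilon L^2)$ pairs with $\min(|u|,|v|)<\epsilon L$ or $|u|=|v|$. The sum of $1/\max(|u|,|v|)$ over any $M$ nonzero pairs is $O(\sqrt M)$, so these pairs contribute $O(\epsilon^{1/2})$.

Let $\sum'$ run over the remaining pairs, and put $\alpha_u=|A_F(uh,u\xi)|$ and $\beta_{uv}=|A_F((u+v)h,(u-v)\xi)|$. Lemma \ref{CS} and Cauchy-Schwarz give
\[
\Big(\sum\nolimits'|q_{uv}|\Big)^2\lesssim\iint\sum\nolimits'\alpha_u\alpha_v\beta_{uv}\,dh\,d\xi\le\iint\Big(\sum_{\epsilon L\le|u|\le80L}\alpha_u^2\Big)\Big(\sum\nolimits'\beta_{uv}^2\Big)^{1/2}dh\,d\xi .
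\]
Suppose $|\xi|\ge1$. For fixed $u+v$, the sum of $\beta_{uv}^2$ over $u-v$ is $O(\lambda^2)$ by \eqref{cells}, so the last factor is $O(\lambda L^{1/2})$. Moreover $\iint\alpha_u^2\le u^{-2}$. For $|\xi|<1$ the last factor is $O(L)$, while \eqref{amb} gives $\iint_{|\xi|<1}\alpha_u^2\lesssim u^{-2}L\|\hat F\|_\infty^2$. Since $\sum_{|u|\ge\epsilon L}u^{-2}\lesssim1/(\epsilon L)$, the whole integral is $O(\rho/\epsilon)=O(\rho^{1/2})$.
\end{proof}

\subsection{Exceptional Steps}

For $|g|\le1$, Lemma \ref{mean}(b) bounds the measure of the grids with $t\in[N,2N]$ and $|S_0g|>\delta$ by $O(\delta^{-2})$. We now improve this to $\delta$, by removing a set of values of $t$ whose measure is bounded in terms of $\delta$ alone.

\begin{theorem}\label{steps}
There are absolute constants $C_0,N_0$ with the following property. Let $g$ be real and supported in $[-1,1]$, with $|g|\le1$ and $\int g=0$. Let $N\ge N_0$ and $N^{-1/C_0}\le\delta\le1/\log N$. Then there is $\mathcal T\subset[N,2N]$ such that
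\[
|\mathcal T|\le\delta^{-C_0},\qquad m\big\{t\in[N,2N]\setminus\mathcal T,\ |Sg|>\delta\big\}\le\delta .
\]
\end{theorem}
\begin{proof}
Take $N_0$ large, so that $\delta$ is small, and set
\[
\sigma=\delta^{277},\qquad\lambda_1=\sigma^{-384},\qquad\eta=\lambda_1^{-12},\qquad C_0=2\cdot10^6 .
\]
Then $\lambda_1\le N^{1/12}$. Let $\mathcal T$ be the set of $t\in[N,2N]$ for which $|Sg(t,a)|>\delta$ for a fraction of the $a$ greater than $\eta$. We have $|\mathcal T|\lesssim\delta^{-2}/\eta$, which gives the first claim. Suppose that the second one fails. Replacing $g$ by $-g$ if needed, we find a set $B$ of grids with $t\in[N,2N]$ and
\[
m(B)=\delta/2,\qquad Sg>\delta\text{ on }B,\qquad\E_a\chi_B(t,a)\le\eta\text{ for all }t .
\]

\textit{Step 1: the dual function.} Put $w_0(x)=\int_N^{2N}\big(\chi_B(t,x)-\E_a\chi_B(t,a)\big)dt$. This function is bounded, and
\begin{equation}\label{dual}
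\int w_0f=\int_BS_0f\,dm .
\end{equation}
Fix a smooth $\vf$ with $\chi_{[-1,1]}\le\vf\le\chi_{[-2,2]}$ and let $w=\vf w_0$. Lemma \ref{mean}(b) gives $\|w\|_2\le1$, and the choice $f=g$ gives $\|w\|_1\ge\delta^2/2$. Taking $f(x)=\vf(x)e(-\xi x)$ and using \eqref{dil},
\begin{equation}\label{flat}
|\hat w(\xi)|\le\eta\int_N^{2N}\sum_{k\ne0}|\hat\vf(kt+\xi)|\,dt\lesssim\eta .
\end{equation}
Write $w_{>\lambda}=w\chi_{\{|w|>\lambda\}}$ and $w_{\le\lambda}=w-w_{>\lambda}$. Clearly $\|w_{>\lambda}\|_1\le1/\lambda$.

\textit{Step 2: a better tail bound.} Let $2\le\lambda\le\lambda_1$ and $L=\lambda^{3/2}$. Let $f$ be real with $|f|\le\lambda$, $\|f\|_2\le1$ and $|\int f|\lesssim1/\lambda$. By \eqref{dual}, Corollary \ref{transfer} and Lemma \ref{form},
\begin{equation}\label{key}
\Big|\int w_0f\Big|\lesssim\delta^{-5}\big(\lambda^{-1/4}+|\Gamma(f,f)|^{1/2}\big).
\end{equation}
Take $f=\lambda\sgn(w)\chi_{\{|w|>\lambda\}}$. Then $\|f\|_1\le1/\lambda$, so $|\Gamma(f,f)|\lesssim\lambda^{-1/2}$ by \eqref{Gamma}. Since $\int w_0f\ge\lambda\|w_{>\lambda}\|_1$, we obtain
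\begin{equation}\label{tail}
\|w_{>\lambda}\|_1\lesssim\delta^{-5}\lambda^{-5/4}.
\end{equation}

\textit{Step 3: $A_w$ is often large.} Use \eqref{key} with $\lambda=\delta^{-40}$ and $f=w_{\le\lambda}$, whose integral is $O(1/\lambda)$ by \eqref{flat}. We have $\int w_0f\ge\|f\|_2^2\ge\|f\|_1^2/4\gtrsim\delta^4$, while $\delta^{-5}\lambda^{-1/4}=\delta^5$. Hence $|\Gamma(f,f)|\gtrsim\delta^{18}$. Now
\[
\Gamma(f,f)=\Gamma(w,w-2w_{>\lambda})+\Gamma(w_{>\lambda},w_{>\lambda}),
\]
and the last term is $O(\lambda^{-1/2})=O(\delta^{20})$. As $L^2=\delta^{-120}$, the second bound in \eqref{Gamma} shows that $\int\sup_\xi|A_w(h,\xi)|\,dh\gtrsim\delta^{276}$. In particular this integral is at least $9\sigma$.

The function $|A_w|$ is at most $1$ and vanishes for $|h|>4$. So the set $\mathcal H\subset[-4,4]$ where $\sup_\xi|A_w(h,\xi)|>\sigma$ has measure at least $\sigma$. On $\mathcal H$ choose measurable functions $\xi(h)\in\mathbb Q$ and $c(h)$, with $|c(h)|=1$, such that $c(h)A_w(h,\xi(h))>\sigma$.

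The frequencies $\xi(h)$ are spread out. Indeed, on an interval $U$ of length one, $\sup_U|A_w|^2\lesssim\int_U(|A_w|^2+|\partial_\xi A_w|^2)\,d\xi$. As functions of $h$, both $A_w$ and $\partial_\xi A_w$ are convolutions of $w$ with functions of $L^2$ norm $O(1)$. By \eqref{flat} they have $L^2$ norm $O(\eta)$. Therefore
\begin{equation}\label{spread}
|\{h\in\mathcal H:\xi(h)\in U\}|\lesssim\eta^2/\sigma^2 .
\end{equation}

\textit{Step 4: a function that is biased on $B$.} Put $F=w_{\le\lambda_1}$ and
\[
D(x)=\int_{\mathcal H}c(h)F(x+h)e(-\xi(h)x)\,dh .
\]
Then $|D|\le2$ and $D$ is supported in $[-6,6]$. With $w$ in place of $F$, the integral $\int wD$ would be at least $\sigma^2$. Hence $|\int wD|\ge\sigma^2-2/\lambda_1\ge\sigma^2/2$. Writing $\vf(x)=\int\hat\vf(y)e(yx)\,dy$, we find $y$ with $|\int w_0(x)e(yx)D(x)\,dx|\gtrsim\sigma^2$. Replace $\xi(h)$ by $\xi(h)-y$ in the definition of $D$. This preserves \eqref{spread}, and \eqref{dual} gives
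\begin{equation}\label{lower}
\sigma^2\lesssim\int_B|SD|\,dm+\Big|\int D\Big| .
\end{equation}

\textit{Step 5: $D$ is not biased on coarse grids.} From now on $L=\lambda_1^{9/4}\le\sqrt N$. We have $|SD(t,a)|\le\int_{\mathcal H}|Z_F(t,a+h,\xi(h)/t)|\,dh$. By H\"older's inequality and the translation invariance of $\E_a$,
\[
\E_a|SD|^4\lesssim\int_{\mathcal H}\E_a|Z_F(t,a,\xi(h)/t)|^4\,dh=\sum_{|j|\lesssim L}z_j(t)\,\hat\mu(j/t).
\]
Here $\E_a|Z_F(t,a,\theta)|^4=\sum_jz_j(t)e(-j\theta)$, so $|z_j|\le z_0\lesssim\lambda_1^4$, and $\mu$ is the image under $\xi$ of the Lebesgue measure on $\mathcal H$.

By \eqref{flat} and \eqref{tail}, $\|\hat F\|_\infty\lesssim\delta^{-5}\lambda_1^{-5/4}$. So Lemma \ref{local} applies with $\rho\lesssim\lambda_1^{-1/8}+\delta^{-10}\lambda_1^{-1/4}\lesssim\lambda_1^{-1/8}$, and $\int_{L/2}^{2L}z_0\lesssim\lambda_1^{-1/32}$.

For $j\ne0$ we use \eqref{spread}. Majorize the characteristic function of a unit interval by an integrable function with Fourier transform supported in $[-1,1]$. This shows that the integral of $|\hat\mu|^2$ over that interval is $\lesssim(\mu\times\mu)\{|\xi-\xi'|\le1\}\lesssim\eta^2/\sigma^2$. Therefore
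\[
\int_{L/2}^{2L}|\hat\mu(j/t)|^2dt\le4L^2\int_0^1|\hat\mu(js)|^2ds\lesssim L^2\eta^2/\sigma^2 .
\]
By Cauchy-Schwarz, all the terms with $j\ne0$ contribute $O(L^{5/2}\lambda_1^4\eta/\sigma)=O(1/\lambda_1)$. We conclude that $\|SD\|_{4,L}\lesssim\lambda_1^{-1/128}$.

The same bound holds for $|\int D|=|\E_aSD|$. It also holds for $\|SD\cdot Sg\|_{2,L}$, since $\|Sg\|_{4,L}\lesssim1$. Corollary \ref{transfer} and \eqref{lower} now give $\sigma^2\lesssim\delta^{-5}\lambda_1^{-1/128}=\delta^{-5}\sigma^3$, which is false for small $\delta$.
\end{proof}

\section{Riemann Sums}\label{riemann}

\subsection{Convergence}

For almost every $(a,b)$, a given null set contains no point of any of the grids in \eqref{main}. So the statements below do not depend on the representative of $f$, which we take to be Borel.

\begin{theorem}\label{conv}
Let $f:\R^d\to\mathbb C$ be measurable and compactly supported. Suppose that $f$ is bounded, or that $d=1$ and $f\in L^2$. Then \eqref{main} holds for almost every $(a,b)\in\R^d\times(0,\infty)$.
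\end{theorem}
\begin{proof}
The hypotheses are invariant under dilations, so it is enough to show that $S_0f(\ell_n)\to0$ almost surely, for every cell $U_0$. We can split $f$ into finitely many pieces, translate them and subtract smooth functions. We may thus assume that $f$ is real and supported in $\{|x|\le1/4\}$, with $\int f=0$ and $\|f\|_2\le1$. Fix a smooth $\vf$ with $\chi_{\{|x|\le1/4\}}\le\vf\le\chi_{\{|x|<1/2\}}$. Below, $N=2^r$ is large, and a grid is associated with the $N$ for which $N\le t<2N$.

\textit{Step 1: large Fourier coefficients.} For $j\ge0$ let
\[
f_j(x)=\vf(x)\sum_{\substack{k\in\Z^d\\ 2^{-j-1}<|\hat f(k)|\le2^{-j}}}\hat f(k)e(k\cdot x),\qquad f^N=f-\sum_{j\le r/8}f_j .
\]
The sum in $f_j$ has at most $4^{j+1}$ terms, and $f=\sum_jf_j$ in $L^2$. Since $\hat\vf$ decays rapidly, $\|\hat f_j\|_\infty\lesssim2^{-j}$ and $\|\widehat{f^N}\|_\infty\lesssim N^{-1/8}$. Also $\|f^N\|_2\le1$.

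Let $\ve$ be as in Lemma \ref{few}. Let $G$ be the restriction of $\hat f_j$ to the cells within distance $2^{\ve j/d}$ of the frequencies $k$ occurring in $f_j$. By the decay of $\hat\vf$, we have $\sum_k|\hat f_j-G|(tk)\lesssim2^{-j}$ for all $t\ge1$. For large $j$, Lemma \ref{few} applies to $G$ with $J=C2^{(2+\ve)j}$, and $J^3\le2^{7j}$. By the Borel-Cantelli lemma, almost surely
\[
\sup_{n\ge2^{7j}}|S_0f_j(\ell_n)|\lesssim2^{-\ve j}\qquad\text{for all large }j .
\]
Each $f_j$ is smooth, so $S_0f_j(\ell_n)\to0$ for fixed $j$. If $\ell_n$ is associated with $N$ and $j\le r/8$, then $n\ge N/2\ge2^{7j}$. Hence
\begin{equation}\label{step1}
S_0f(\ell_n)-S_0f^N(\ell_n)\longrightarrow0\qquad\text{almost surely.}
\end{equation}

\textit{Step 2: ordinary steps.} Fix $0<\tau<1/2$ and put $W=N^\alpha$, where $\alpha>0$ is small in terms of $d$. Call a family of sets of grids, one for each $N$, \emph{negligible} if their measures have a finite sum.

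Let $g=f\chi_{\{|f|\le W\}}-c_N\vf$, where $c_N\to0$ is chosen so that $\int g=0$. If $f$ is bounded, then $g=f$ for large $N$. Otherwise $d=1$, and Corollary \ref{tall} shows that $|S_0f-S_0g|\le2\tau$ off a negligible family.

Decompose $S_0g$ by \eqref{radon}. By Lemma \ref{mean}(a), $|S_{\ge W}g|\le\tau$ off a set of measure $O(\tau^{-2}/W)$. For $\omega\in\mathcal D_W$ we have $|g_\omega|\le CW$. Apply Theorem \ref{steps} to $g_\omega/(CW)$, with $N|\omega|$ in place of $N$ and $\delta=W^{-2d-2}$. This is allowed if $\alpha(2d+2)\le1/C_0$, and it produces a set $\mathcal T_\omega$. Put
\[
\mathcal T=\bigcup_{\omega\in\mathcal D_W}|\omega|^{-1}\mathcal T_\omega\subset[N,2N],\qquad|\mathcal T|\lesssim W^{2d+C_0(2d+2)} .
\]
For $t\notin\mathcal T$, and off a set of measure $O(W^{2d}\delta)=O(W^{-2})$, the sum over $\omega$ in \eqref{radon} is $O(W^{2d+1}\delta)=O(1/W)$. So $|S_0f|\le4\tau$ for $t\notin\mathcal T$, off a negligible family.

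\textit{Step 3: exceptional steps.} Apply \eqref{radon} to $f^N$. Use Lemma \ref{mean}(a) for the first term, and Cauchy-Schwarz in $t$ with Lemma \ref{mean}(c) for the others. If $\alpha$ is small enough,
\[
\int_{\mathcal T}|S_0f^N|^2dm\lesssim1/W+W^{2d}|\mathcal T|^{1/2}N^{-1/24}\lesssim1/W .
\]
So $|S_0f^N|\le\tau$ for $t\in\mathcal T$, off a negligible family.

By Lemma \ref{sampling}, almost surely only finitely many $\ell_n$ belong to the negligible families. For the other $n$, either $|S_0f(\ell_n)|\le4\tau$ or $|S_0f^N(\ell_n)|\le\tau$. With \eqref{step1} this gives $\limsup_n|S_0f(\ell_n)|\le4\tau$, and $\tau$ is arbitrary.
\end{proof}

Let $f\in L^2_{\rm loc}(\R)$ be nonnegative. Apply the theorem to $f\chi_I$ for all the intervals $I$ with rational endpoints, and approximate $[a,a+b]$ from inside and outside. We get
\[
\frac bn\sum_{k=1}^nf\Big(a+\frac{bk}n\Big)\longrightarrow\int_a^{a+b}f\qquad\text{for almost every }(a,b).
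\]
By linearity the same holds for all $f\in L^2_{\rm loc}(\R)$.

If each axis has its own dilation, the axes can be refined independently.

\begin{corollary}\label{box}
Let $f:\R^d\to\mathbb C$ be bounded, measurable and compactly supported. For almost every $(a,\bm b)\in\R^d\times(0,\infty)^d$,
\[
\frac{b_1\cdots b_d}{N(\nn)}\sum_{\bm k\in\Z^d}f\Big(a+\frac{\bm b\bm k}\nn\Big)\longrightarrow\int f\qquad\text{as }\min\nn\to\infty,
\]
with no relation required among $n_1,\dots,n_d$.
\end{corollary}
\begin{proof}
We argue by induction on $d$, the case $d=1$ being Theorem \ref{conv}. Let $F_{\nn'}(x_1)$ be the Riemann sum in the last $d-1$ variables, and let $F(x_1)$ be the corresponding integral. By induction and Fubini's theorem, for almost every choice of the last $d-1$ pairs $(a_i,b_i)$ we have $F_{\nn'}\to F$ boundedly and almost everywhere. Then $E_M=\sup_{\min\nn'\ge M}|F_{\nn'}-F|$ satisfies $\int E_M\to0$. Apply Theorem \ref{conv} to $F$ and to all the $E_M$. For almost every $(a_1,b_1)$, the upper limit of the error is at most $\int E_M$ for every $M$.
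\end{proof}

\subsection{Sharpness}

In the following lemma, (a) is Rudin's theorem, (b) adapts an idea of Marstrand \cite{Ma}, and (c) is the kind of example used in \cite{MZ,U}.

\begin{lemma}
Let $d=1$.
\begin{enumerate}
\item[(a)] For $b=1$, there is a bounded open set $E$ such that \eqref{main} fails for $\chi_E$ and almost every $a$.
\item[(b)] For $a=0$, there is an open set $E\subset(0,1)$ such that \eqref{main} fails for $\chi_E$ and every $b\ge1$.
\item[(c)] For $f(x)=|x|^{-1/2}\chi_{[-1,1]}(x)$, which is in $L^p$ for all $p<2$, \eqref{main} fails whenever $a/b$ is irrational.
\item[(d)] If $E$ is open and dense in $(0,1)$ and $|E|<1$, then \eqref{main} fails for $\chi_E$ on a residual set of $(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \cite{Ru} there is a measurable $1$-periodic $h$ with $0\le h\le1$, $\int_0^1h<1/20$ and $\limsup_n\frac1n\sum_{k=1}^nh(a+k/n)\ge1/2$ almost everywhere. Take a bounded open $E\supset\{h>1/4\}\cap[0,1]$ with $|E|<1/5$. Its Riemann sums have upper limit at least $1/4$.

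(b) Let $\|\cdot\|$ be the distance to $\Z$. Given $r$, choose $P\ge r^2$ such that $(P/2,P]$ contains $r$ primes $p_1,\dots,p_r$. The logarithms of the primes are linearly independent over $\mathbb Q$. By Kronecker's theorem there are arbitrarily large $y$ with $\|y\log p_j-j/r\|<1/r$ for all $j$, and $\|y\log k\|<1/r$ for all the other integers $1\le k\le P$. For such $y$ large enough, $E_r=\{x\in(0,1):\|y\log x\|<3/r\}$ has measure at most $7/r$. Given $b\ge1$, choose $j$ with $\|y\log b-j/r\|\le1/r$. All but at most $r$ of the points $bk/p_j$ in $(0,1)$ lie in $E_r$. So $E=\bigcup_{i\ge5}E_{2^i}$ has $|E|<1/2$, while its sums have upper limit $1$.

(c) By Dirichlet's theorem, infinitely many grids have a nonzero point within $b/n^2$ of the origin, and this point contributes at least $\sqrt b$. Truncating $f$ shows that the other points contribute at least $\int f-o(1)$.

(d) For a residual set of $(a,b)$, the set $a+b\mathbb Q$ misses the closed nowhere dense set $[0,1]\setminus E$. The sums then tend to $1$.
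\end{proof}

\section{Reduced GLT}\label{reduced}

We consider placements $l(y)=a+by$ of two kinds.
\begin{itemize}
\item \emph{Cubes:} $b>0$ is a scalar, and $\nn+\uu=n\bm\nu$ for a fixed vector $\bm\nu$ of positive rationals.
\item \emph{Boxes:} $b\in(0,\infty)^d$ acts componentwise, and $\nn(n)$ is any sequence with $\min\nn\to\infty$.
\end{itemize}
The results hold for both, and ``almost every'' refers to Lebesgue measure in $(a,b)$. For boxes, the null set does not depend on the sequence $\nn(n)$.

\subsection{Diagonal Sampling}

As in \cite{B}, put $I_\nn(u)=\operatorname{diag}_{\uu\le\ii\le\nn}u\big(\ii/(\nn+\uu)\big)$. Let $I_\nn^{i,\pm}(u)$ be the same matrix with $\ii\pm\bm e_i/2$ in place of $\ii$, where $\bm e_i$ is the $i$-th coordinate vector.

\begin{theorem}\label{diag}
Let $u:\R^d\to\mathbb C$ be measurable. For almost every placement $l$, the sequences $\{I_\nn(u\circ l)\}_n$ and $\{I_\nn^{i,\pm}(u\circ l)\}_n$ are GLT sequences with symbol $u(l(x))$.
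\end{theorem}
\begin{proof}
By Lusin's theorem there are continuous $u_j$ such that $E_j=\{u\ne u_j\}\cap[-j,j]^d$ has measure less than $1/j$. For boxes, apply Corollary \ref{box} to all the $\chi_{E_j}$. For cubes, apply Theorem \ref{conv} after the change of variables $x\mapsto\bm\nu x$. For almost every $l$ and all $j$, the number of $\ii\in\frac12\Z^d$ with $l(\ii/(\nn+\uu))\in E_j$ is then
\[
\big(2^d|E_j|/|l([0,1]^d)|+o(1)\big)N(\nn).
\]
Once $l([0,1]^d)\subset[-j,j]^d$, this number bounds the rank of the difference between the sampling matrices of $u\circ l$ and of $u_j\circ l$. The latter have symbol $u_j\circ l$, by \textbf{G2}, \textbf{G3} and uniform continuity. Since $u_j\circ l\to u\circ l$ in measure, \textbf{G4} applies.
\end{proof}

\subsection{Axioms on a Measurable Domain}

For $\om\subset[0,1]^d$, let $d_n^\om$ be the rank of $I_\nn(\chi_\om)$. The restriction $R_\om$ deletes the rows and columns whose grid points are outside $\om$, and the expansion $E_\om$ puts them back, filled with zeros. If $\{A_\nn\}_n\GLT\kappa$, then $\{R_\om(A_\nn)\}_n$ is called a \emph{reduced GLT sequence}, with symbol the restriction of $\kappa$ to $\om\times[-\pi,\pi]^d$. With Theorem \ref{diag} available, we can follow the argument of \cite{B}.

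\begin{theorem}\label{axioms}
Let $\om_0\subset\R^d$ be bounded and measurable, with $|\om_0|>0$. For almost every placement such that $\om=l^{-1}(\om_0)\subset[0,1]^d$, the following statements hold.
\begin{enumerate}
\item[(a)] $d_n^\om/N(\nn)\to|\om|$.
\item[(b)] The symbol of a reduced GLT sequence is unique up to null sets. Every zero-distributed sequence of size $d_n^\om$ is a reduced GLT sequence with symbol $0$.
\item[(c)] Properties \textbf{G1}, \textbf{G3} and \textbf{G4} hold for reduced GLT sequences, with $d_n^\om$ in place of $N(\nn)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{diag} we may assume $\{I_\nn(\chi_\om)\}_n\GLT\chi_\om$, and (a) follows from \textbf{G1}. If $\{A_\nn\}_n\GLT\kappa$, then by \textbf{G3}
\[
\{E_\om(R_\om(A_\nn))\}_n=\{I_\nn(\chi_\om)A_\nn I_\nn(\chi_\om)\}_n\GLT\chi_\om\kappa .
\]
Moreover $R_\om E_\om$ is the identity. So $\{M_\nn\}_n$ has reduced symbol $\kappa$ exactly when $\{E_\om(M_\nn)\}_n$ is a GLT sequence whose symbol is $\kappa$ extended by zero. This gives the uniqueness.

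The map $E_\om$ preserves linear combinations, products, adjoints, ranks and the two norms. With (a), this transfers \textbf{G3}, \textbf{G4} and the hypothesis in \textbf{G1}. Its effect on eigenvalues and singular values is to append $N(\nn)-d_n^\om$ zeros. By (a), their contribution to the limit defining $\sim_\lambda$ or $\sim_\sigma$ is $(1-|\om|)F(0)$, which is also the contribution of $x\notin\om$ to the integral. Subtracting it gives \textbf{G1}, and adding it gives the rest of (b).
\end{proof}

\section{Shortley-Weller Approximation}\label{SW}

\subsection{Convection-Diffusion-Reaction PDE}

Let $\om_0\subset\R^d$ be any nonempty bounded open set. Its boundary may have positive measure. Consider the Dirichlet problem for
\[
-\sum_{i=1}^d\partial_i(p_i\partial_iu)+\sum_{i=1}^dq_i\partial_iu+ru,
\]
where $p_i,q_i,r$ are bounded measurable real functions on $\om_0$. A placement with $\om=l^{-1}(\om_0)\subset(0,1)^d$ turns it into a problem of the same form on $\om$. Its coefficients $\tilde p_i,\tilde q_i,\tilde r$ are constant multiples of $p_i\circ l,\ q_i\circ l,\ r\circ l$.

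Let $\nn+\uu=n\bm\nu$ and $h_i=1/(n\nu_i)$. For a grid point $x\in\om$, let $s_i^\pm\in(0,1]$ be the largest number such that the open segment from $x$ to $x_i^\pm=x\pm s_i^\pm h_i\bm e_i$ lies in $\om$. The row of the Shortley-Weller matrix $A_\nn^\om$ at $x$ is given by
\[
\sum_{i=1}^d\sum_\pm\frac{2\,\tilde p_i\big((x+x_i^\pm)/2\big)}{s_i^\pm(s_i^++s_i^-)h_i^2}\big(u(x)-u(x_i^\pm)\big)+\sum_{i=1}^d\tilde q_i(x)\frac{u(x_i^+)-u(x_i^-)}{(s_i^++s_i^-)h_i}+\tilde r(x)u(x),
\]
with $u=0$ on $\partial\om$.

\subsection{Spectral Analysis}

The following symbol was obtained in \cite{B} for Peano-Jordan measurable domains, with $p_i\in C^1$ and continuous $q_i,r$.

\begin{theorem}
Under the assumptions above, for almost every placement, $\{n^{-2}A_\nn^\om\}_n$ is a reduced GLT sequence with symbol
\[
\kappa(x,\theta)=\sum_{i=1}^d\nu_i^2\,\tilde p_i(x)(2-2\cos\theta_i),\qquad(x,\theta)\in\om\times[-\pi,\pi]^d,
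\]
and $\kappa$ is both a singular value symbol and a spectral symbol for it.
\end{theorem}
\begin{proof}
Extend the $p_i$ by zero, and take a placement for which Theorem \ref{diag} holds for them and Theorem \ref{axioms} holds for $\om_0$. The matrices
\[
B_\nn=\sum_{i=1}^d\sum_\pm\nu_i^2\,I_\nn^{i,\pm}(\tilde p_i)\,T_\nn(1-e^{\mp\mathrm i\theta_i})
\]
are real symmetric, and $\{R_\om(B_\nn)\}_n$ has reduced symbol $\kappa$.

Call a grid point $x\in\om$ \emph{irregular} if one of the segments $[x-h_i\bm e_i,x+h_i\bm e_i]$ is not contained in $\om$. Let $K\subset\om$ be a finite union of closed boxes. For large $n$ no point of $K$ is irregular. By Theorem \ref{axioms}(a), the number of irregular points is then at most $d_n^\om-d_n^K=(|\om\setminus K|+o(1))N(\nn)$. Since $\om$ is open, $|\om\setminus K|$ can be made arbitrarily small, so this number is $o(d_n^\om)$.

An off-diagonal entry of $A_\nn^\om$ is nonzero only if the corresponding $s_i^\pm$ equals $1$, so these entries are $O(n^2)$. We can therefore write
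\[
n^{-2}A_\nn^\om=R_\om(B_\nn)+\Delta_\nn+Y_\nn .
\]
Here $\Delta_\nn$ is real, diagonal and supported on the irregular points. The matrix $Y_\nn$ has at most $2d+1$ nonzero entries in each row, of size $O(1)$ in the irregular rows and $O(1/n)$ in the others. So the rank of $\Delta_\nn$ and $\|Y_\nn\|_F^2$ are $o(d_n^\om)$, and both sequences are zero-distributed. Since $R_\om(B_\nn)+\Delta_\nn$ is Hermitian, Theorem \ref{axioms} gives all the claims.
\end{proof}

\section{Future Work}\label{future}

On the line, \eqref{main} holds almost everywhere for all compactly supported $f\in L^p$ exactly when $p\ge2$. For $d\ge2$ we have treated only bounded functions, which is what the GLT theory requires, and we have not determined the exact range of exponents. Our argument also gives no test for whether a specific placement is admissible for a specific domain. It would be useful to have one, and to know whether a smaller family of placements, such as a curve in the $(a,b)$ plane, is already enough.

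\end{document}
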